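# The Exact Bayesian Simple Regret of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling is built to collect reward, and it is widely regarded as a poor way to identify the best arm. We determine its Bayesian simple regret in Bernoulli bandits, including the leading constant. For any number of arms and any prior that meets a continuity condition, this regret is $(C_{\rm opt}/2+o(1))(\log\log T)/T$. Here $C_{\rm opt}/T$ is the guarantee of the rate-optimal pure exploration algorithm of Komiyama, Ariu, Kato and Qin. The formula holds whether or not the sampler uses the correct prior, and no recommendation rule improves on it. Behind it is a sharp frequentist estimate for small gaps: Thompson sampling is stuck away from the best arm with probability asymptotic to $1/(u\log u)$, where $u$ is the signal-to-noise ratio of the experiment.

## 1 Introduction

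A forecaster faces $K\ge2$ Bernoulli arms with unknown means $\boldsymbol\mu\in[0,1]^K$. It draws one arm in each of $T$ rounds and then recommends an arm $J(T)$. Write $i^*$ for the best arm, $\mu^*$ for its mean, $\Delta_j=\mu^*-\mu_j$ for the gaps, and $N_j(t)$ for the number of draws of arm $j$ in the first $t$ rounds. Under a prior $H$, the Bayesian simple regret is
$$\mathrm R_H(T)=\mathbb E_{\boldsymbol\mu\sim H}\,\mathbb E_{\boldsymbol\mu}[\Delta_{J(T)}].$$

Komiyama et al. (2021) proved that, to leading order, the smallest achievable value lies between $C_{\rm opt}/(4.8T)$ and $C_{\rm opt}/T$, where
$$C_{\rm opt}=\sum_{i=1}^K\int\theta_i(1-\theta_i)\,h_i(\theta_i\mid\boldsymbol\mu_{\setminus i})\,dH_{\setminus i}(\boldsymbol\mu_{\setminus i}),\qquad\theta_i=\max_{j\ne i}\mu_j .$$
Here $\boldsymbol\mu_{\setminus i}$ omits the $i$-th coordinate, $H_{\setminus i}$ is its law, and $h_i$ is the conditional density of $\mu_i$.

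Their algorithm ignores the rewards earned during the experiment. Many real experiments are instead run with Thompson sampling (TS) and end with the deployment of one arm (Qin and Russo, 2024). Fixed-instance theory warns against this practice, because logarithmic cumulative regret rules out an exponentially small error probability (Bubeck et al., 2011). This paper determines how much the practice costs on average over the prior.

### 1.1 Regularity conditions

Two priors appear. The regret is averaged over $H$, while TS computes its posterior from a density $\pi$. They may coincide, and either may correlate the arms.

**Assumption 1 (Evaluation prior).** Under $H$, the conditional densities $h_i(\cdot\mid\boldsymbol\mu_{\setminus i})$ of one mean and $h_{ij}(\cdot,\cdot\mid\boldsymbol\mu_{\setminus ij})$ of two means exist. They have a modulus of continuity that does not depend on the conditioning values.

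This is the assumption of Komiyama et al. (2021). It implies that these densities are uniformly bounded.

**Assumption 2 (Sampling prior).** The density $\pi$ is continuous and positive on $[0,1]^K$. We write $\kappa=\max\pi/\min\pi$.

The usual Beta–Bernoulli sampler is the case $\pi\equiv1$.

### 1.2 Main results

We prove that TS, followed by the best recommendation rule, satisfies
$$\mathrm R_H(T)=\Big(\frac{C_{\rm opt}}2+o(1)\Big)\frac{\log\log T}{T}.\tag{1}$$
Theorem 1 gives the upper bound, with a rule that does not use $H$. Theorem 6 gives the lower bound for every rule. Relative to $C_{\rm opt}/T$, the price of running TS is therefore the factor $\frac12\log\log T$. This factor depends neither on $K$ nor on the two priors.

**Table 1.** Bayesian simple regret, to leading order.

| Sampling rule | Bound | Source |
|---|---|---|
| Any | $\ge C_{\rm opt}/(4.8T)$ | Komiyama et al. (2021) |
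| Two-stage exploration | $\le C_{\rm opt}/T$ | Komiyama et al. (2021) |
| TS | $\tilde O(T^{-1/2})$ | gap-free cumulative regret bounds |
| TS | $O((\log T)^2/T)$ | gap-dependent cumulative regret bounds |
| TS | $=C_{\rm opt}\log\log T/(2T)$ | this paper |

The mechanism is frequentist. Let $\Delta$ be the gap between the two best arms, and put $\sigma^2=\mu^*(1-\mu^*)$ and $u=T\Delta^2/\sigma^2$. For small $\Delta$, large $u$ and any fixed $\rho\in(0,1)$, Theorem 8 shows that
$$\mathbb P_{\boldsymbol\mu}[\text{at least }\rho T\text{ draws go to suboptimal arms}]=\frac{1+o(1)}{\rho\,u\log u}.\tag{2}$$

Corollary 9 shows that simple regret is a critical loss for TS. If a wrong recommendation costs $\Delta_{J(T)}^\alpha$, then TS is rate-optimal for $\alpha<1$ and loses a power of $T$ for $\alpha>1$.

### 1.3 Intuitive derivation of the bound

This subsection is heuristic, and the proofs do not use it.

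Suppose that the second largest mean $\theta$ is known. After $k$ draws, the best arm has some posterior probability $q_k$ of exceeding $\theta$, and it waits about $1/q_k$ rounds for its next draw. When $\Delta=0$, $q_k$ behaves like a $p$-value, so $\mathbb P[1/q_k>x]\approx1/x$. A small gap multiplies this by a likelihood ratio, and
$$\sum_k\mathbb P[1/q_k>x]\approx\frac1x\sum_k\exp\Big(-\frac\Delta\sigma\sqrt{2k\log x}\Big)\approx\frac{\sigma^2}{\Delta^2\,x\log x}.$$
Long waits come in clusters. For a tail of order $1/x$, clustering changes only the argument of the logarithm, which leads to (2). Multiplying by the loss and integrating gives
$$\int\Delta\cdot\frac{\sigma^2}{T\Delta^2\log(T\Delta^2)}\,d\Delta\approx\frac{\sigma^2}2\cdot\frac{\log\log T}T,$$
and averaging over the prior gives (1). Two features stand out.

- The factor $1/x$ comes from the calibration of posterior probabilities. It places TS just on the divergent side of a convergent integral.
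- The leading term comes neither from gaps of order $T^{-1/2}$ nor from gaps above $T^{-1/2+\epsilon}$. Diffusion limits and fixed-instance asymptotics both miss it.

### 1.4 Related work

**Bayesian best arm identification.** Komiyama et al. (2021) is the closest work and supplies our benchmark. Kato (2025) studies exact constants for two-stage designs. Atsidakou et al. (2022) and Huang et al. (2026) treat the Bayesian error probability. These papers analyze algorithms designed for identification.

**Thompson sampling.** The algorithm is due to Thompson (1933). Its cumulative regret is asymptotically optimal at each instance (Kaufmann et al., 2012; Agrawal and Goyal, 2013). Its slow posterior concentration motivated the top-two variants of Russo (2016).

The simple regret bounds that we know for TS itself divide a cumulative regret bound by $T$ (see Russo and Van Roy, 2014, 2018). This route cannot go below $(\log T)^2/T$ for the priors covered by the lower bound of Lai (1987). Sellke and Valiant (2026) show that, for independent arms and a correct prior, TS makes at most twice the optimal expected number of suboptimal draws. Their result concerns the zero–one loss, which is the case $\alpha=0$ of Corollary 9.

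**Small gaps and heavy tails.** Kuang and Wager (2024) and Fan and Glynn (2021) derive diffusion limits of TS for gaps of order $T^{-1/2}$. Kalvit and Zeevi (2021) study its unbalanced allocation at ties. Fan and Glynn (2025) show that optimized bandit algorithms have heavy, Cauchy-like regret tails on a logarithmic scale. Formula (1) needs more precision than that, since both the constant and the factor $\log u$ in (2) enter it.

**Techniques.** The Beta–binomial identity and the geometric waiting times of Lemma 2 come from Agrawal and Goyal (2012, 2013). Weighting paths by an occupation measure, as in Lemma 12, is a standard device for Gaussian extremes (Berman, 1992).

## 2 Thompson Sampling for Best Arm Identification

Throughout, $\ell=\log T$ and $T$ is large. Positive constants $C,c$ depend only on $K,\pi,H$. Error terms are uniform over the stated ranges of $\boldsymbol\mu$, but may depend on fixed auxiliary parameters such as $\epsilon$ and $\rho$.

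### 2.1 Procedure

> **Algorithm 1.**
> 1. In each round, sample $\tilde{\boldsymbol\mu}$ from the posterior under $\pi$ and draw the arm $\arg\max_i\tilde\mu_i$.
> 2. Let $\epsilon_T=\min\{1/K,(\log\ell)^{-1/2}\}$. After round $T$, call arm $i$ *heavy* if $N_i(T)\ge\epsilon_TT$.
> 3. Recommend the heavy arm with the largest empirical mean.

### 2.2 Regret analysis

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathrm R_H(T)\le\Big(\frac{C_{\rm opt}}2+o(1)\Big)\frac{\log\log T}T.$$

**Remark 1 (Recommendation rule).** The arm with the largest posterior mean under $H$ is the optimal recommendation, so it obeys the same bound. When $\pi$ is the density of $H$, this is the usual way to end a run of TS.

We generate all rewards in advance. Let $S_{i,k}$ and $\hat\mu_{i,k}$ be the sum and the mean of the first $k$ rewards of arm $i$. The *count* of an arm in a round is its number of earlier draws. Let $P_{i,k}(\cdot\mid\xi)$ be the conditional law of $\tilde\mu_i$ at count $k$, given that the other coordinates of the sample equal $\xi$. This law involves the rewards of arm $i$ only.

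Fix a level $y\in(0,1)$. A round is *$y$-low* if every coordinate of the sample is at most $y$. Let $M(y)$ be the number of $y$-low rounds. Let $V_j(y)$ be the number of rounds in which arm $j$ is drawn with $\tilde\mu_j>y$. Then
$$T=M(y)+\sum_jV_j(y).\tag{3}$$
Define
$$\gamma_{i,k}(y)=\sup_\xi\frac{P_{i,k}([0,y]\mid\xi)}{P_{i,k}((y,1]\mid\xi)}.$$
Given the rewards, let $G_{i,0}(y),G_{i,1}(y),\dots$ be independent geometric variables on $\{0,1,\dots\}$ with means $\gamma_{i,k}(y)$. Put $\Gamma_i(y)=\sum_{k<T}G_{i,k}(y)$. This variable is independent of the rewards of the other arms.

The proof of Theorem 1 rests on four lemmas, which are proved in Appendix C.

**Lemma 2 (Waiting times).** Fix $i$ and $y$. Given all rewards, the run can be coupled with the variables $G_{i,k}(y)$ so that, for every $k$, at most $G_{i,k}(y)$ rounds are $y$-low while arm $i$ has count $k$. In particular, $M(y)\le\Gamma_i(y)$.

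**Lemma 3 (Concentration).** Let $\theta\ne y$ and $n\ge1$. Let $\bar\sigma^2$ be the maximum of $x(1-x)$ between $\theta$ and $y$, and put $D=(y-\theta)^2/(8\bar\sigma^2)$.

(a) Suppose that $\mu_j\le\theta<y$. Outside an event of probability at most $e^{-nD}$, determined by the rewards of arm $j$, we have $P_{j,k}((y,1]\mid\xi)\le\kappa e^{-nD}$ for all $k\ge n$ and all $\xi$. If $\mu_j\ge\theta>y$, the same holds for $P_{j,k}([0,y]\mid\xi)$.

(b) If $\mu_j\le\theta<y$, then $\mathbb P[V_j(y)>3n]\le(1+\kappa T/n)e^{-nD}$. This also holds given the rewards of the other arms.

**Lemma 4 (Rough tails).** Let $\delta=\mu_i-y\ge0$.

(a) For $n\ge1$ and $0<x\le T$, we have $\mathbb P\big[\sum_{k<n}G_{i,k}(y)\ge x\big]\le\dfrac{Cn\ell}{(1-y)x}$.

(b) If $\delta>0$, then $\mathbb P[\Gamma_i(y)\ge T/2]\le\dfrac{C\ell^2}{T\delta^2}$.

(c) If $\delta\ge\ell^{-21}$, then $\mathbb P[\Gamma_i(y)\ge T/2]\le\dfrac{C\log\ell}{(1-y)\,\ell\,T\delta^2}$.

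**Lemma 5 (Sharp tail).** Suppose that $\sigma^2=\mu_i(1-\mu_i)\ge\ell^{-6}$, that $0<\delta=\mu_i-y\le\ell^{-19}$, and that $x\le T$. As $v=x\delta^2/\sigma^2\to\infty$,
$$\mathbb P[\Gamma_i(y)\ge x]\le\frac{1+o(1)}{v\log v}.$$

Lemmas 2 and 3 reduce the $K$-armed process to the waiting times of a single arm. Lemma 5 yields the leading term, and Lemma 4 removes the instances that it does not cover.

*Proof of Theorem 1.* Ties between means have prior probability zero. Let $J'$ be the heavy arm with the largest true mean.

Consider two arms whose means differ by $x$. By the maximal Hoeffding inequality, they are both heavy and wrongly ranked with probability at most $2e^{-\epsilon_TTx^2/2}$. Differences of means have bounded densities, so
$$\mathbb E[\mu_{J'}-\mu_{J(T)}]=O\big(1/(\epsilon_TT)\big)=O\big(\sqrt{\log\ell}/T\big).$$
It remains to bound $\mathbb E[\Delta_{J'}]$.

Fix $\epsilon\in(0,1/(4K)]$. For $j\ne i^*$, put $y_j=\mu_j+\epsilon\Delta_j$. If $J'=j$, then every arm $m$ better than $j$ has $V_m(y_j)\le N_m(T)\le\epsilon T$. Apply Lemma 3(b) to the remaining arms, with $\theta=\mu_j$ and $n=\epsilon T/3$. They also have $V_m(y_j)\le\epsilon T$, except with probability $C\epsilon^{-1}e^{-\epsilon^3T\Delta_j^2/6}$. This exception contributes $O(1/T)$ to the regret. By (3) and Lemma 2,
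$$\mathbb E[\Delta_{J'}]\le O(1/T)+\mathbb E_{\boldsymbol\mu\sim H}\sum_{j\ne i^*}\Delta_j\,\mathbb P_{\boldsymbol\mu}\big[\Gamma_{i^*}(y_j)\ge(1-K\epsilon)T\big].$$

On $\{j\neq i^*\}$, the pair $(\mu_j,\Delta_j)$ has a bounded density. Put $\Delta_0=(\log\ell)^{1/4}/\sqrt T$. We split the expectation into five regions, each excluding the earlier ones.

1. If $\Delta_j\le\Delta_0$, the contribution is $O(\Delta_0^2)=O(\sqrt{\log\ell}/T)$.
2. If $\mu_j\notin[\ell^{-4},1-\ell^{-4}]$, Lemma 4(b) gives $O(\ell^{-4}\cdot\ell^3/T)$.
3. If $\Delta_j\ge\ell^{-20}$, use Lemma 4(c) and $1-y_j\ge(1-\mu_j)/2$. The integrals of $1/\Delta_j$ and of $1/(1-\mu_j)$ are each $O(\log\ell)$. The contribution is $O((\log\ell)^3/(\ell T))$.
4. If $j$ is not the second-best arm, another mean lies between $\mu_j$ and $\mu^*$. By Assumption 1, the density of $\Delta_j$ restricted to this event is $O(\Delta_j)$. Lemma 4(b) gives $O(\ell^{-18}/T)$.
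5. In the remaining region $\mu_j=\theta_{i^*}$, and $\sigma^2=\mu^*(1-\mu^*)=(1+o(1))\,\theta_{i^*}(1-\theta_{i^*})$.

In region 5, Lemma 5 applies with $v=\lambda T\Delta_j^2/\sigma^2\ge T\Delta_j^2$, where $\lambda=(1-K\epsilon)(1-\epsilon)^2$. By the continuity of $h_i$, this region contributes at most
$$\frac{C_{\rm opt}+o(1)}{\lambda T}\int_{\Delta_0}^{\ell^{-20}}\frac{d\Delta}{\Delta\log(T\Delta^2)}.$$
An antiderivative of the integrand is $\frac12\log\log(T\Delta^2)$, so
$$\int_{\Delta_0}^{\ell^{-20}}\frac{d\Delta}{\Delta\log(T\Delta^2)}=\Big(\frac12+o(1)\Big)\log\ell.\tag{4}$$
All other terms are $o(\log\ell/T)$. Letting $\epsilon\downarrow0$ proves the theorem. ∎

**Example 1 (Uniform prior).** For independent uniform means, $C_{\rm opt}=(K-1)/(K+1)$. By Theorems 1 and 6, the standard Beta–Bernoulli sampler with the posterior-mean recommendation has
$$\mathrm R_H(T)\sim\frac{K-1}{2(K+1)}\cdot\frac{\log\log T}T.$$

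## 3 Lower Bound of Bayesian Simple Regret

### 3.1 Lower bound

**Theorem 6 (Lower bound for every recommendation rule).** Under Assumptions 1 and 2, suppose that the arms are drawn by TS. Every recommendation rule, including one that knows $H$, satisfies
$$\mathrm R_H(T)\ge\Big(\frac{C_{\rm opt}}2-o(1)\Big)\frac{\log\log T}T.$$

For an instance $\boldsymbol\mu$, let $\theta$ be the second largest mean. Put $\Delta=\mu^*-\theta$, $\sigma^2=\mu^*(1-\mu^*)$ and $u=T\Delta^2/\sigma^2$. We use the regime
$$\Delta\le\ell^{-20},\qquad\sigma^2\ge\ell^{-5},\qquad u\to\infty.\tag{5}$$
The other $K-2$ means are unrestricted. Let $\hat\mu_i(t)$ be the empirical mean of arm $i$ after round $t$.

**Lemma 7 (Neglect of the best arm).** Fix $\rho\in(0,1]$ and let $t=\lfloor\rho T\rfloor$. In regime (5),
$$\mathbb P_{\boldsymbol\mu}\Big[1\le N_{i^*}(t)\le T/u,\ \ \hat\mu_{i^*}(t)\le\theta-\Delta\sqrt{\log u}\Big]\ge\frac{1-o(1)}{\rho\,u\log u}.$$

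Lemma 7 is proved in Appendix D. On its event, the best arm is rarely drawn and looks much worse than the runner-up. A rule that recommends such an arm pays heavily on the instances where the arm really is bad.

*Proof of Theorem 6.* Fix $\Lambda>1$ and $\epsilon>0$. Take an arm $i$, a vector $\boldsymbol\mu_{\setminus i}$ with $\theta_i\in[\epsilon,1-\epsilon]$, and $\Delta\in[\Delta_0,\ell^{-20}]$. Let $\mathbb P^+$ and $\mathbb P^-$ be the laws of the run when $\mu_i=\theta_i+\Delta$ and when $\mu_i=\theta_i-\Lambda\Delta$.

The likelihood decreases in $\mu_i$ to the right of the empirical mean. Hence $d\mathbb P^-/d\mathbb P^+\ge1$ on the event $E=\{\hat\mu_i(T)\le\theta_i-\Lambda\Delta\}$. By Lemma 7,
$$\mathbb P^+[J(T)\ne i]+\mathbb P^-[J(T)=i]\ge\mathbb P^+[E]\ge(1-o(1))\frac{\theta_i(1-\theta_i)}{T\Delta^2\log(T\Delta^2)}.\tag{6}$$

We can classify the loss by the best arm or by the recommended arm. This gives two inequalities, with integrals over the ranges above:
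$$\mathrm R_H(T)\ge\sum_i\iint\Delta\,\mathbb P^+[J(T)\ne i]\,h_i(\theta_i+\Delta\mid\boldsymbol\mu_{\setminus i})\,d\Delta\,dH_{\setminus i},$$
$$\mathrm R_H(T)\ge\Lambda^2\sum_i\iint\Delta\,\mathbb P^-[J(T)=i]\,h_i(\theta_i-\Lambda\Delta\mid\boldsymbol\mu_{\setminus i})\,d\Delta\,dH_{\setminus i}.$$
Both densities are at least $(h_i(\theta_i\mid\boldsymbol\mu_{\setminus i})-o(1))^+$. Add $\Lambda^{-2}$ times the second inequality to the first, and use (6) and (4). The result is
$$(1+\Lambda^{-2})\,\mathrm R_H(T)\ge\big(C_{\rm opt}-C\epsilon-o(1)\big)\frac{\log\ell}{2T}.$$
Let $\epsilon\downarrow0$ and $\Lambda\to\infty$. ∎

### 3.2 The frequentist law and other losses

**Theorem 8 (Probability of being stuck).** Fix $\rho\in(0,1)$. Under Assumption 2, in regime (5),
$$\mathbb P_{\boldsymbol\mu}[T-N_{i^*}(T)\ge\rho T]=\frac{1+o(1)}{\rho\,u\log u}.$$

*Proof.* For the lower bound, apply Lemma 7 with $\rho'\in(\rho,1)$ and let $\rho'\downarrow\rho$.

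For the upper bound, fix a small $\epsilon>0$ and put $y=\theta+\epsilon\Delta$. By (3),
$$T-N_{i^*}(T)\le M(y)+\sum_{j\ne i^*}V_j(y).$$
Lemma 3(b), with $\bar\sigma^2\le2\sigma^2$, shows that each $V_j(y)$ in this sum is at most $\epsilon T$, except with probability $C\epsilon^{-1}e^{-\epsilon^3u/48}$. Lemmas 2 and 5 give
$$\mathbb P[M(y)\ge(\rho-K\epsilon)T]\le\frac{1+o(1)}{(\rho-K\epsilon)(1-\epsilon)^2\,u\log u}.$$
Let $\epsilon\downarrow0$. ∎

**Corollary 9 (Simple regret is the critical loss).** Suppose that Assumptions 1 and 2 hold and $C_{\rm opt}>0$. For $\alpha\ge0$, consider the Bayes risk $\mathbb E[\Delta_{J(T)}^\alpha\mathbf 1\{J(T)\ne i^*\}]$. Its minimum over all algorithms has order $T^{-(1+\alpha)/2}$. With its best recommendation rule, TS has risk of this order when $\alpha<1$, and risk $T^{-1+o(1)}$ when $\alpha>1$.

*Proof.* Uniform allocation attains the stated order by Hoeffding's inequality. For the converse, take $\Lambda=1$ and $\Delta\le T^{-1/2}$ in the proof of Theorem 6. The two laws then have bounded Kullback–Leibler divergence under any algorithm. The left side of (6) is therefore bounded below, by the Bretagnolle–Huber inequality. Integrate against $\Delta^\alpha$.

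For $\alpha<1$, repeat the proof of Theorem 1 with $\epsilon_T=\epsilon=1/(4K)$ and $\Delta_0=C_0/\sqrt T$. Choose $C_0$ so that Lemma 5 gives the bound $1/v$ in region 5. Regions 3 and 4 contribute $\ell^{O(1)}/T$, and every other term is $O(T^{-(1+\alpha)/2})$.

For $\alpha>1$, Theorem 1 gives the upper bound. The proof of Theorem 6, restricted to $\Delta\in[\ell^{-20}/2,\ell^{-20}]$, gives the lower bound $\ell^{-O(1)}/T$. ∎

## 4 Conclusion and Discussion

At a fixed instance, TS errs exponentially more often than a pure exploration algorithm. Averaged over a continuous prior, its simple regret exceeds $C_{\rm opt}/T$ only by the factor $\frac12\log\log T$. The two kinds of algorithm incur their regret in different places.

- Two-stage exploration loses on gaps of order $T^{-1/2}$, which no algorithm can resolve.
- TS loses mainly on larger gaps, where an unlucky run of rewards suspends the sampling of the best arm.

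Our results are asymptotic in $T$ for fixed $K$. Because $\log\log T$ grows so slowly, terms of order $1/T$ can be as large as the leading term at practical horizons, and we have not computed them. The powers of $\log T$ in (5) are not optimized. Other reward families, and sampling priors whose densities vanish or diverge, are not treated. It would be particularly interesting to know whether the same law holds in linear bandits.

## References

- Agrawal, S. and Goyal, N. (2012). Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*.
- Agrawal, S. and Goyal, N. (2013). Further optimal regret bounds for Thompson sampling. *AISTATS*.
- Atsidakou, A., Katariya, S., Sanghavi, S. and Kveton, B. (2022). Bayesian fixed-budget best-arm identification. arXiv preprint.
- Berman, S. M. (1992). *Sojourns and Extremes of Stochastic Processes*. Wadsworth & Brooks/Cole.
- Bubeck, S., Munos, R. and Stoltz, G. (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science* 412.
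- Fan, L. and Glynn, P. W. (2021). Diffusion approximations for Thompson sampling. arXiv preprint.
- Fan, L. and Glynn, P. W. (2025). The fragility of optimized bandit algorithms. *Operations Research*.
- Huang, Y., Hou, Y. and Tan, V. Y. F. (2026). Bayesian best-arm identification with abstention: a polynomial-to-exponential phase transition. arXiv:2606.29203.
- Kalvit, A. and Zeevi, A. (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*.
- Kato, M. (2025). Minimax and Bayes optimal best-arm identification. arXiv preprint.
- Kaufmann, E., Korda, N. and Munos, R. (2012). Thompson sampling: an asymptotically optimal finite-time analysis. *ALT*.
- Komiyama, J., Ariu, K., Kato, M. and Qin, C. (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.
- Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32.
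- Kuang, X. and Wager, S. (2024). Weak signal asymptotics for sequentially randomized experiments. *Management Science*.
- Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15.
- Qin, C. and Russo, D. (2024). Optimizing adaptive experiments: a unified approach to regret minimization and best-arm identification. arXiv:2402.10592.
- Russo, D. (2016). Simple Bayesian algorithms for best arm identification. *COLT*.
- Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39.
- Russo, D. and Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Operations Research* 66.
- Sellke, M. and Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
- Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25.

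## Appendix A. General Lemmas

Let $d(p,p')$ be the Bernoulli Kullback–Leibler divergence. It satisfies
$$d(p,p')\ge\frac{(p-p')^2}{2\bar\sigma^2}\ge2(p-p')^2,$$
where $\bar\sigma^2$ is the maximum of $x(1-x)$ between $p$ and $p'$. The maximal Chernoff bound states that $\mathbb P[\exists k\ge n:\hat\mu_{i,k}\ge m]\le e^{-nd(m,\mu_i)}$ for $m>\mu_i$, and likewise for lower deviations.

The density of $P_{i,k}(\cdot\mid\xi)$ is within a factor $\kappa$ of the $\mathrm{Beta}(S_{i,k}+1,k-S_{i,k}+1)$ density. The upper tail of this Beta law is
$$q_{i,k}(y)=F_{k+1,y}(S_{i,k}),\tag{7}$$
where $F_{n,y}$ is the $\mathrm{Binomial}(n,y)$ distribution function. Since $F_{k,y}(S-1)\le F_{k+1,y}(S)\le F_{k,y}(S)$, the Chernoff bound gives
$$q_{i,k}(y)\le e^{-kd(\hat\mu_{i,k},y)}\ \text{ if }\hat\mu_{i,k}\le y,\qquad1-q_{i,k}(y)\le e^{-kd(\hat\mu_{i,k},y)}\ \text{ if }\hat\mu_{i,k}\ge y.\tag{8}$$

**Proposition 10 (Komlós, Major and Tusnády, 1975).** There are absolute constants $c_1,c_2,c_3>0$ with the following property. For every $p\in(0,1)$ and $n\ge2$, Bernoulli($p$) partial sums $S_k$ can be coupled with a standard Brownian motion $W$ so that, for all $x>0$,
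$$\mathbb P\Big[\max_{k\le n}\big|S_k-kp-\sqrt{p(1-p)}\,W_k\big|>(c_1\log n+x)\log n\Big]\le c_2e^{-c_3x}.$$

This is their approximation of the sequential uniform empirical process by a Kiefer process, evaluated at the point $p$. That form makes the constants independent of $p$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $g(z)=\Phi(z)/\Phi(-z)$.

**Lemma 11 (Gaussian approximation).** Let $\sigma^2=\mu_i(1-\mu_i)\ge\ell^{-6}$ and $1\le Y\le T$. The rewards of arm $i$ can be coupled with a Brownian motion $W$ so that the following holds on an event $\mathcal E(Y)$. This event is determined by those rewards and $W$, and has probability at least $1-C\ell^2/Y$.

Take any integer $k\in[\ell^{22},T]$, any $r\in[k-1,k+1]$, and any $y$ with $|y-\mu_i|\le\ell^{-19}$. Put
$$z=-\frac{r(\mu_i-y)+\sigma W_r}{\sigma\sqrt r}.$$

(a) $S_{i,k}-ky=-\sigma\sqrt r\,z+O(\ell^2)$.

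(b) $P_{i,k}((y,1]\mid\xi)=(1+o(1))\Phi(-z)+O(T^{-10})$ for all $\xi$.

(c) If $y\le\mu_i$, then $g(z)\le Y$ and $\gamma_{i,k}(y)\le(1+o(1))g(z)+T^{-8}$.

*Proof.* Outside an event of probability $O(T^{-10})$, three bounds hold:

- the error in Proposition 10 is $O(\ell^2)$ up to time $T+1$;
- $W$ oscillates by at most $\ell$ on each unit interval up to that time;
- $|\hat\mu_{i,k}-\mu_i|\le1/(2\ell)$ for all $k\ge\ell^{22}$.

The first two give (a).

Apply Proposition 10 once more, now to the binomial law in (7). Up to $O(T^{-10})$, the value $q_{i,k}(y)$ lies between the two numbers
$$\Phi\Big(\frac{S_{i,k}-ky\pm C\ell^2}{\sqrt{(k+1)y(1-y)}}\Big).$$
Since $\sigma\sqrt k\ge\ell^8$, both arguments equal $-z(1+O(\ell^{-13}))+O(\ell^{-6})$. If $|z|\le\ell$, this perturbation changes both normal tails by a factor $1+o(1)$. If $|z|>\ell$, the smaller tail is $O(T^{-10})$. Therefore
$$q_{i,k}(y)=(1+o(1))\Phi(-z)+O(T^{-10}),\qquad1-q_{i,k}(y)=(1+o(1))\Phi(z)+O(T^{-10}).$$

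By (8), the Beta law has mass $O(T^{-10})$ outside $[\mu_i-1/\ell,\mu_i+1/\ell]$. As the $i$-th coordinate ranges over this interval, $\pi$ varies by a factor $1+o(1)$, uniformly in $\xi$. Both estimates thus carry over to $P_{i,k}(\cdot\mid\xi)$. This proves (b).

For (c), note that $z\le-W_r/\sqrt r$. Let $g(z_Y)=Y$, so that $\Phi(-z_Y)=1/(1+Y)$ and $z_Y^2=O(\ell)$. Cover $[1,T+1]$ by $O(\ell^2)$ intervals whose endpoints have ratio $1+1/\ell$. By the reflection principle, $-W_r/\sqrt r$ exceeds $z_Y$ on a given interval with probability at most
$$2\Phi\big(-z_Y/\sqrt{1+1/\ell}\big)\le C/Y.$$
Outside these events, $g(z)\le Y$ and $\Phi(-z)\ge1/(2T)$. Dividing the two tail estimates gives the bound on $\gamma_{i,k}(y)$. ∎

When $\delta=\mu_i-y>0$, we rescale by
$$n_0=\sigma^2/\delta^2,\qquad B_s=W_{n_0s}/\sqrt{n_0},\qquad Z_s=-(s+B_s)/\sqrt s.\tag{9}$$
Then $B$ is a standard Brownian motion, and the score in Lemma 11 is $z=Z_{r/n_0}$.

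## Appendix B. The Tail of a Brownian Functional

Let $A_s=\int_0^sg(Z_r)\,dr$. This is finite for finite $s$, by the law of the iterated logarithm at zero.

For large $v$, put $L=\log v$. Let $\mathcal D(v)$ be the event that some $s\in[L^{-1.1},L^{-0.9}]$ satisfies the following three conditions:

- **(D1)** $\frac12\sqrt L\le Z_r\le\frac32\sqrt L$ for all $r\in[s/4,s]$;
- **(D2)** $\int_{s/2}^sg(Z_r)\,dr\ge v$;
- **(D3)** $\int_0^{s/4}g(Z_r+1)\,dr\le\sqrt v$.

**Lemma 12.** As $v\to\infty$, both $\mathbb P[A_\infty\ge v]$ and $\mathbb P[\mathcal D(v)]$ equal $(1+o(1))/(v\log v)$.

*Proof.* For fixed $0<a<b$, we evaluate
$$I(a,b)=\mathbb E\int_0^\infty g(Z_s)\,\mathbf 1\{av\le A_s\le bv\}\,ds.$$
We use these standard consequences of the Mills ratio bounds:

- for $z\ge0$, we have $g(z)\ge e^{z^2/2}$ and $g(z)\phi(z)\le C(1+z)$;
- for all $z$, both $g(z)$ and $g'(z)$ are at most $C(1+z_+)^2e^{z_+^2/2}$;
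- as $z\to\infty$, we have $g(z)\phi(z)\sim z$ and $g'(z)/g(z)\sim z$.

*Step 1: a bridge representation.* For fixed $s$ and $r\in(0,1]$, we have $Z_{rs}=\sqrt r\,Z_s+\beta_r/\sqrt r$. Here $\beta$ is a standard Brownian bridge, independent of $Z_s\sim N(-\sqrt s,1)$. Put
$$\zeta_r=z\sqrt r+\beta_r/\sqrt r,\qquad F(z)=\int_0^1g(\zeta_r)\,dr.$$
Then $A_s=sF(Z_s)$, and the function $F$ is increasing. By Fubini's theorem,
$$I(a,b)=\mathbb E_\beta\int_0^\infty\!\!\int_{\mathbb R}g(z)\phi(z)\,e^{-z\sqrt s-s/2}\,\mathbf 1\{av\le sF(z)\le bv\}\,dz\,ds.\tag{10}$$

*Step 2: negligible parts.* For $z<0$ we have $g(z)\le2\Phi(z)$, and $\mathbb E\Phi(Z_s)=\Phi(-\sqrt{s/2})$. Together with the bound on $g\phi$, this gives $\mathbb Eg(Z_s)\le Ce^{-s/4}$ for $s\ge1$. Hence $s>L$ contributes $o(1/L)$ to (10), and we restrict to $s\le L$.

Call $\beta$ *good* if
$$|\beta_r|/\sqrt r\le L^{1/8}+\tfrac12\sqrt{\log(1/r)}\quad\text{for all }r\in(0,1].$$
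The reflection principle on dyadic intervals shows that this fails with probability at most $Ce^{-cL^{1/4}}$.

For any $\beta$, let $z_1=10(\sqrt L+\|\beta\|_\infty)$. The range $z\le z_1$ contributes at most $CLz_1^2$ to the double integral in (10). For $z>z_1$, the values $r\in[1/2,1]$ give $F(z)\ge\frac12e^{z^2/8}$. Then $s\le2bv\,e^{-z^2/8}$, so this range contributes $O(1)$. By the Cauchy–Schwarz inequality, the bridges that are not good contribute $o(1/L)$.

*Step 3: the shape of $F$ for good $\beta$.* For $z\le2\sqrt L$, expanding the square and using $r\log(1/r)\le1$ gives
$$\max\{g(\zeta_r+1),\,g'(\zeta_r)\}\le r^{-1/2}\exp\big(rz_+^2/2+O(L^{5/8})\big).\tag{11}$$
For $z\ge\sqrt L$, the values $r\in[1-1/L,1]$ give
$$\log F(z)\ge\big(1-O(L^{-3/8})\big)z^2/2.\tag{12}$$

Let $\mathcal Z=\{z>0:|z^2/2-L|\le L^{3/4}\}$. To the left of $\mathcal Z$, (11) shows that $sF(z)\ge av$ forces $s>L$. To the right of $\mathcal Z$, (12) bounds the contribution to (10) by
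$$\int C(1+z)\,\frac{bv}{F(z)}\,dz=O\big(e^{-L^{3/4}/2}\big).$$

On $\mathcal Z$ we have $\log F(z)=z^2/2+O(L^{5/8})$. By (11), the values $r\le1-L^{-1/4}$ contribute $o(F(z))$ to both $F(z)$ and $F'(z)=\int_0^1\sqrt r\,g'(\zeta_r)\,dr$. For the other values of $r$, we have $\zeta_r=(1+o(1))z$. Hence, uniformly on $\mathcal Z$,
$$(\log F)'(z)=(1+o(1))z=(1+o(1))\,g(z)\phi(z).$$

*Step 4: the main term.* On $\mathcal Z$, change the variable from $z$ to $\log F(z)$. For each $s$, the indicator in (10) confines the new variable to an interval of length $\log(b/a)$. For $s\in[L^{-1.1},L^{-0.9}]$, this whole interval lies in the image of $\mathcal Z$. Since $z=(1+o(1))\sqrt{2L}$ on $\mathcal Z$ and $\int_0^\infty e^{-\sqrt{2Ls}}\,ds=1/L$, we obtain
$$I(a,b)=\frac{\log(b/a)+o(1)}L.\tag{13}$$
The same value results if (10) is restricted to good $\beta$, $z\in\mathcal Z$ and $s\in[L^{-1.1},L^{-0.9}]$.

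*Step 5: conclusion.* Recall that $dA_s=g(Z_s)\,ds$. On $\{A_\infty\ge v\}$, the integral that defines $I(a,1)$ equals $(1-a)v$. Thus $(1-a)v\,\mathbb P[A_\infty\ge v]\le I(a,1)$. Letting $a\uparrow1$ in (13) gives the upper bound.

Now take $1<a<b$. Any $s$ that contributes to the restricted integral satisfies (D1)–(D3):

- (D1) holds because $\zeta_r=(1+o(1))\sqrt{2Lr}$ for $r\in[1/4,1]$;
- (D2) holds because $A_s\ge av$ and $A_{s/2}=o(A_s)$;
- (D3) follows from (11).

The restricted integral is therefore at most $(b-a)v\,\mathbb P[\mathcal D(v)]$. Letting $b\downarrow1$ gives the lower bound for $\mathcal D(v)$. Finally, $\mathcal D(v)\subset\{A_\infty\ge v\}$. ∎

## Appendix C. Lemmas for the Upper Bound

We drop the arguments $i$ and $y$ when they are clear.

### C.1 Proof of Lemma 2

In each round, generate the coordinates other than $i$ first. Call the round *open* if they are all at most $y$.

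Let $U_{k,m}$ be independent uniform variables. In the $m$-th open round at count $k$, take $\tilde\mu_i$ to be the $(1-U_{k,m})$-quantile of $P_{i,k}(\cdot\mid\xi)$. If $U_{k,m}<1/(1+\gamma_k)$, then $\tilde\mu_i>y$, so arm $i$ is drawn and its count increases.

Let $G_k$ be the number of terms of $U_{k,1},U_{k,2},\dots$ before the first one below $1/(1+\gamma_k)$. These variables have the required law. Every $y$-low round is open, so at most $G_k$ such rounds occur at count $k$. ∎

### C.2 Proof of Lemma 3

Let $m=(\theta+y)/2$, and suppose that $\mu_j\le\theta<y$. Then $d(m,\mu_j)\ge d(m,\theta)\ge D$ and $d(m,y)\ge D$. Except with probability $e^{-nD}$, we have $\hat\mu_{j,k}\le m$ for all $k\ge n$. Now (8) gives (a). The other case is symmetric.

For (b), at most $\lceil n\rceil\le2n$ draws of arm $j$ occur at counts below $n$. Given rewards outside the exceptional event of (a), the expected number of later rounds with $\tilde\mu_j>y$ is at most $\kappa Te^{-nD}$. Apply Markov's inequality. ∎

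### C.3 Proof of Lemma 4

Put $w=1-y$, so that $w\ge\delta$.

**(a)** By (7), $q_k\ge wF_{k,y}(S_k)$. Because $\mu_i\ge y$, the variable $F_{k,y}(S_k)$ stochastically dominates a uniform variable. Also $1/(1+\gamma_k)\ge q_k/\kappa$. For $r>0$ it follows that
$$\mathbb P[G_k\ge r]\le\mathbb E\,e^{-rq_k/\kappa}\le\frac\kappa{wr}.\tag{14}$$
Hence $\mathbb E\min(G_k,T)\le C\ell/w$, and Markov's inequality gives (a).

**(b)** Let $n_1=\lceil32w\ell/\delta^2\rceil$. Apply Lemma 3(a) with $\theta=\mu_i$ and $\bar\sigma^2\le w$. It shows that $G_k=0$ for all $n_1\le k<T$, except with probability $CT^{-3}$. Since $n_1/w\le33\ell/\delta^2$, part (a) gives (b).

**(c)** Here $n_1\le33\ell^{43}$. Suppose that $k<n_1$ and $q_k\le T^{-1/2}$. Then $k\ge1$, because $q_0=w$. The standard lower bound for a binomial probability gives
$$q_k\ge\frac w{k+1}\,e^{-kd(\hat\mu_k,y)}.$$
Thus $kd(\hat\mu_k,y)\ge\ell/4$, and (8) forces $\hat\mu_k<y$. By the convexity of $d(\hat\mu_k,\cdot)$ and Pinsker's inequality,
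$$k\big[d(\hat\mu_k,\mu_i)-d(\hat\mu_k,y)\big]\ge k\delta\,\frac{d(\hat\mu_k,y)}{y-\hat\mu_k}\ge k\delta\sqrt{2d(\hat\mu_k,y)}\ge\delta\sqrt{k\ell/2}.$$

The left side is the log-likelihood ratio of the mean $y$ against the mean $\mu_i$. We change measure to the mean $y$, under which (14) still holds. This gives
$$\mathbb P[G_k\ge r]\le e^{-r/(\kappa\sqrt T)}+\mathbf 1\{k\ge1\}\,\frac\kappa{wr}\,e^{-\delta\sqrt{k\ell/2}}.$$

Let $r_0=T/(4n_1)$. The terms smaller than $r_0$ contribute at most $T/4$ to $\sum_{k<n_1}G_k$. Therefore
$$\begin{aligned}\mathbb P[\Gamma_i(y)\ge T/2]&\le\frac4T\sum_{k<n_1}\mathbb E\big[\min(G_k,T)\,\mathbf 1\{G_k\ge r_0\}\big]+\frac C{T^3}\\&\le\frac{C\log(4n_1)}{wT}\sum_{k\ge1}e^{-\delta\sqrt{k\ell/2}}+\frac C{T^3}.\end{aligned}$$
The last sum is at most $4/(\delta^2\ell)$, which proves (c). ∎

### C.4 Proof of Lemma 5

Use the scaling (9). Then $x=vn_0$, $n_0\ge\ell^{32}$, $\log v\le\ell$ and $1-y\ge\ell^{-6}$. Fix a small $\epsilon>0$, and let $k_0=n_0\ell^{-9}\ge\ell^{23}$.

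By Lemma 4(a), $\sum_{k<k_0}G_k<\epsilon x$ except with probability $C/(\epsilon v\ell^2)$. The event $\mathcal E(x/\ell^3)$ of Lemma 11 fails with probability at most $C\ell^5/(vn_0)$. Both probabilities are $o(1/(v\log v))$.

On $\mathcal E(x/\ell^3)\cap\{A_\infty<(1-3\epsilon)v\}$, Lemma 11(c) gives
$$\sum_{k_0\le k<T}\gamma_k\le(1+o(1))\,n_0A_\infty+1\le(1-2\epsilon)x,\qquad\max_{k_0\le k<T}\gamma_k\le2x/\ell^3.$$
Take $\lambda=\ell^2/x$. Given the rewards and $W$, for these $k$ we have
$$\mathbb Ee^{\lambda G_k}=\frac1{1-\gamma_k(e^\lambda-1)}\le e^{(1+o(1))\lambda\gamma_k}.$$
Hence $\sum_{k_0\le k<T}G_k\ge(1-\epsilon)x$ has conditional probability at most $e^{-\epsilon\ell^2/2}$. Altogether,
$$\mathbb P[\Gamma_i(y)\ge x]\le\mathbb P[A_\infty\ge(1-3\epsilon)v]+o\big(1/(v\log v)\big).$$
Apply Lemma 12 and let $\epsilon\downarrow0$. ∎

## Appendix D. Lemma for the Lower Bound

We prove Lemma 7. Early in the run the competing arms are poorly estimated, so the best arm might be carried through its unlucky stretch without waiting. Steps 2 and 3 rule this out.

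Write $i=i^*$ and fix $\epsilon\in(0,1)$. Use the scaling (9) with
$$y=\theta-\epsilon\Delta,\qquad\delta=(1+\epsilon)\Delta,\qquad v=(1+\epsilon)\rho T/n_0=(1+\epsilon)^3\rho u,\qquad L=\log v.$$
Regime (5) gives $n_0\ge\ell^{34}$ and $v\le T\ell^{-34}$. By Lemmas 11 and 12,
$$\mathbb P\big[\mathcal D(v)\cap\mathcal E(T/\ell^3)\big]\ge\frac{1-o(1)}{v\log v}.\tag{15}$$

Condition on rewards of arm $i$ and a path $W$ in this event. Let $s$ be the smallest witness of $\mathcal D(v)$, and put $n=n_0s$. Below, "with high probability" means that the conditional probability tends to one, uniformly in what we have conditioned on. We show that $n/4\le N_i(t)\le n$.

*Step 1: the count reaches $n/4$.* Work at the level $\mu_i$, and put $k_0=n_0\ell^{-9}$. We discard two events, each of unconditional probability $o(1/(v\log v))$.

- By Lemma 3(b), the event $\sum_{j\ne i}V_j(\mu_i)>\rho T/4$ has probability $O(e^{-c\rho u})$.
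- By Lemmas 2 and 4(a), the event that more than $\rho T/4$ rounds are $\mu_i$-low at counts below $k_0$ has probability $O(1/(u\ell^3))$.

At this level and for $r\le n_0$, the score of Lemma 11 is $Z_{r/n_0}+\sqrt{r/n_0}\le Z_{r/n_0}+1$. By Lemma 2, Lemma 11(c) and (D3), the number of $\mu_i$-low rounds at counts in $[k_0,n/4)$ has conditional mean at most $2n_0\sqrt v+1=o(T)$. With high probability it is at most $\rho T/4$.

If $N_i(t)<n/4$, these bounds would give $t\le n/4+3\rho T/4$. This is false because $n=o(T)$. Hence $N_i(t)\ge n/4$.

*Step 2: the count stays below $n/2$ for a while.* Put $t_1=\lceil n_0v^{1/20}\rceil=o(T)$ and $y'=\theta-\delta L^{3/4}$. Apply Lemmas 2 and 5 to the second-best arm, whose variables $\Gamma$ are unaffected by our conditioning. With high probability,
$$M(y')\le n_0L^{-1.2},\qquad M(\theta-\epsilon\Delta/2)\le t_1/4.\tag{16}$$
Indeed, the corresponding values of the parameter $v$ in Lemma 5 have orders $L^{0.3}$ and $v^{1/20}$, and both diverge.

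At a count $k\in[n/4,n]$, (D1) shows that the score of arm $i$ at the level $y'$ is at least
$$\tfrac12\sqrt L-L^{3/4}\sqrt s\ge\tfrac12\sqrt L-L^{0.3}.$$
By Lemma 11(b), $\tilde\mu_i>y'$ has probability at most $v^{-1/10}$ in such a round. Among the first $t_1$ rounds, the expected number with count in $[n/4,n]$ and $\tilde\mu_i>y'$ is therefore at most $2n_0v^{-1/20}$. With high probability this number is at most $n_0L^{-1.2}$.

Every other draw of arm $i$ at these counts occurs in a $y'$-low round. So by round $t_1$, at most $2n_0L^{-1.2}=o(n)$ draws occur at these counts. This shows that $N_i(t_1)<n/2$.

*Step 3: a good competitor is well estimated by round $t_1$.* By Step 2 and (16), at least $t_1/2$ of the first $t_1$ rounds draw an arm other than $i$ with a sample above $\theta-\epsilon\Delta/2$.

Apply Lemma 3(b) to the arms with mean at most $\theta-3\epsilon\Delta/4$. Together they account for at most $t_1/4$ of these rounds, except with probability $O(v\,e^{-c\epsilon^2v^{1/20}})$. Hence some arm $j\ne i$ with $\mu_j>\theta-3\epsilon\Delta/4$ has $N_j(t_1)\ge t_1/(4K)$.

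Now apply Lemma 3(a) to every suboptimal arm whose mean exceeds $\theta-3\epsilon\Delta/4$. With high probability, the rewards are such that in every round after $t_1$, the event $\tilde\mu_j\le y$ has probability at most $\kappa e^{-c\epsilon^2v^{1/20}}\le v^{-3}$.

*Step 4: the count does not pass $n$.* Condition further on all rewards and on the first $t_1$ rounds, assuming that $N_i(t_1)<n/2$ and that the conclusion of Step 3 holds.

Arm $i$ can be drawn only if $\tilde\mu_i>y$ or $\tilde\mu_j\le y$. By (D1), $\Phi(-Z_r)\ge v^{-2}$ for $r\in[s/2,s]$, so the second possibility is negligible beside the first. By Lemma 11(b), the probability of drawing arm $i$ at a count $k\in[n/2,n]$ is at most a number $p_k$ that satisfies
$$1/p_k=(1+o(1))\,g(Z_{r/n_0})\quad\text{for all }r\in[k-1,k+1]\cap[n/2,n].$$

The time spent at these counts thus stochastically dominates a sum of independent geometric variables with means $1/p_k$. By Lemma 11(c), each mean is at most $2T/\ell^3$. By (D2), the means add up to at least
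$$(1-o(1))\,n_0v=(1+\epsilon-o(1))\rho T.$$
Chebyshev's inequality shows that the sum exceeds $t$ with high probability. Hence $N_i(t)\le n$.

*Conclusion.* Suppose that $k=N_i(t)$ lies in $[n/4,n]$. Then $1\le k\le n_0\le T/u$. Lemma 11(a) and (D1) give
$$\hat\mu_i(t)\le y-\frac{\sigma\sqrt L}{3\sqrt n}\le\theta-\frac{\delta L^{0.95}}3\le\theta-\Delta\sqrt{\log u}.$$
By (15) and Steps 1–4, the event of Lemma 7 has probability at least $(1-o(1))/(v\log v)$. Since $v=(1+\epsilon)^3\rho u$, letting $\epsilon\downarrow0$ completes the proof. ∎
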